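# CHANGE VALUE ESTIMATION IN 2D RANDOM FIELDS: SUBLINEAR SAMPLE SIZE FOR UNIONS OF PSEUDO-DISKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two collections of points are drawn from unknown distributions on the plane. We study the largest change in probability over all unions of $k$ disks. Locating this change takes on the order of $k$ samples. We prove that its value can be estimated to any fixed accuracy from $o(k)$ samples, with no assumption on the distributions. The saving we obtain is an iterated logarithm of $k$. The result holds for squares, for pseudo-disks, and for every class of shapes whose traces on finite sets are connected in graphs that exclude a fixed minor. It fails for axis-aligned stripes and rectangles. Three exact thresholds follow. A sample of size $o(k)$ suffices at every fixed accuracy for balls if and only if the dimension is at most two, and for half-spaces if and only if it is at most three. For balls in a family of networks with arbitrary edge lengths, it suffices if and only if the family excludes a minor.

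*Index Terms* - Change value estimation, $\mathcal A$-distance, Distribution-free estimation, Sample complexity, Planar separators.

## 1. INTRODUCTION

Suppose that a fusion center receives the locations of $n$ alarmed sensors in each of two data collections. The locations follow unknown distributions $P_1$ and $P_2$, and an event such as a leak or an outbreak shows up as a difference between them. He, Tong and Swami [1] studied how to find, in a given class of regions, the one whose probability changed most. They closed by pointing to a second problem, *change value estimation*, in which only the size of this change is wanted.

The two problems serve different decisions. The value tells whether a response is needed, and the location tells where to send it. When an event may have many sources, the natural regions are unions of $k$ simple shapes, such as disks. Locating the change then takes on the order of $k$ reports. Can its value be obtained from fewer?

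The empirical change is of no help. For disks, if $n\le k$ and the reported locations are distinct, it equals 1 even when $P_1=P_2$. We show that the answer is nevertheless yes for disks and many other shapes, and no for stripes and rectangles.

### 1.1. Related Work

The change value is the $\mathcal A$-distance of [2]. On a domain of $k$ points with all subsets allowed, it is the total variation distance, whose estimation to a small fixed accuracy takes $\Theta(k/\log k)$ samples [3, 4]. Those estimators count repeated observations, which do not occur in a continuous field.

Detection, where one only decides between $P_1=P_2$ and a large change, can be polynomially cheaper. At fixed accuracy it takes about $k^{4/5}$ samples for $k$ intervals [5] and about $k^{6/7}$ for $k$ disjoint axis-aligned rectangles [6]. See [7] for general classes. These tests do not estimate the distance.

In learning theory, the corresponding task is to estimate the best error in a class with fewer examples than learning requires. This is possible under distributional assumptions [8], and with fewer labels when unlabeled data are plentiful [9]. With random examples from an arbitrary distribution, Blais, Ferreira Pinto and Harms [10] showed that many geometric classes allow at most a logarithmic saving. Such a saving is attained for testing support size [11]. We know of no earlier $o(k)$ bound for unions of $k$ disks, squares or half-planes.

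Our proof borrows several tools:

- Extrapolation from a small sample to a larger one goes back to Good and Toulmin [12, 13]. We combine it with a Möbius map, as in [14], and with Clarkson–Shor counting [15].
- The tiling step is a partition oracle [16], implemented with the quasi-tiling rule of [17]. For graphs of bounded degree with query access, such partitions are known to make parameters estimable [18].
- The erosion step is a primal-dual process in the style of [19].
- The choice of scale is a pigeonhole argument of the kind used in [20].

### 1.2. Summary of Results and Organization

Theorem 1 shows that, for the classes described in the abstract and for large $k$, accuracy $\epsilon$ is achieved with
$$n=k/\log_{(j)}k,\qquad j=O(1/\epsilon^2),$$
samples, where $\log_{(j)}$ is the $j$-fold logarithm. For disks, $n=k/\log^*k$ samples give a value estimate whose error tends to zero uniformly over all distributions. At the same sample size, every estimated location has worst-case linear cost tending to 1.

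The main difficulty is that shapes may be large and may overlap, so the change value is not a sum of local terms. We search over a small *core* of large shapes, and use sample points as *guards* to confine the other shapes. An erosion process removes the few guards that obstruct many useful shapes. After two filtering steps, the remaining problem is local and its value can be extrapolated.

Section 2 gives the model. Section 3 defines the costs and the condition on the shapes. Section 4 constructs the estimator and states Theorem 1. Section 5 proves it, together with the lower bounds and the three thresholds. Section 6 states what remains open.

## 2. PROBLEM STATEMENT

Let $P_1,P_2$ be arbitrary probability measures on $(X,\mathcal F)$. We observe independent collections $S_1,S_2$, where $S_i$ consists of $n$ i.i.d. points from $P_i$. A known class $\mathcal B\subseteq\mathcal F$ specifies the *shapes*, and $\mathcal A_k$ is the class of unions of at most $k$ shapes, with overlaps allowed. The estimand is
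$$d_k=\sup_{A\in\mathcal A_k}|P_1(A)-P_2(A)|.$$

We assume the usual measurability conditions, which hold when $\mathcal B$ is countable or semialgebraic. Ties are broken by fixed rules. We write $\exp_{(j)}$ and $\log_{(j)}$ for the $j$-fold iterates of $2^x$ and $\log_2x$, and $\log^*k$ for the least $j$ with $\log_{(j)}k\le1$.

## 3. ESTIMATION FORMULATION

**Definition 1 (Costs).** *The linear cost of a location estimate $\hat A\in\mathcal A_k$ is $d_k-|P_1(\hat A)-P_2(\hat A)|$, as in [1]. The cost of a value estimate $\hat d$ is $|\hat d-d_k|$. Let $n_{\rm loc}(k,\epsilon)$ and $n_{\rm val}(k,\epsilon)$ be the smallest sample sizes at which some estimator of the respective kind has average cost at most $\epsilon$ for all $P_1,P_2$.*

**Definition 2 (Supported class).** *Let $h\ge3$. The class $\mathcal B$ is $h$-supported if every finite $Y\subseteq X$ is the vertex set of a graph with no $K_h$ minor in which every nonempty trace $B\cap Y$, $B\in\mathcal B$, induces a connected subgraph. Such a graph is called a support.*

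The property passes to subclasses, such as disks of one fixed radius. It extends to multisets, because extra copies of a point can be attached to it as leaves. There are three main examples.

1. *Pseudo-disks.* Raman and Ray [21] construct a planar support for every finite family of non-piercing regions in general position. This includes pseudo-disks, that is, Jordan regions whose boundaries pairwise cross at most twice. Disks, axis-aligned squares, and homothets of any fixed convex body become such families after a perturbation that preserves their traces. These classes are therefore 5-supported.

2. *Half-spaces in $\mathbb R^3$.* Perturb $Y$ into general position without losing any trace, and take the edge graph of its convex hull. Fix a hull vertex $o$. Each interior point lies in a tetrahedron spanned by $o$ and a facet; join it to these four vertices. A half-space containing the point contains one of the four, and the hull vertices in a half-space are connected. Deleting $o$ leaves a subgraph of a clique-sum of planar graphs, so there is no $K_6$ minor.

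3. *Balls in a network.* Let $X$ be the vertex set of a connected graph with positive edge lengths and no $K_h$ minor. Assign each vertex to its nearest point of $Y$, breaking ties by a fixed order, and contract these Voronoi cells. Let a ball with center $c$ contain $y\in Y$. Every vertex on a shortest path from $c$ to $y$ is assigned to a point no farther from $c$ than $y$ is. Hence the contracted graph is a support.

From now on $C$ and the constants in $O(\cdot)$ depend only on $h$. We use two facts about a graph on $v$ vertices with no $K_h$ minor. It has at most $Cv$ edges [22]. For each $\delta\in(0,1)$, deleting at most $\delta v$ suitable vertices leaves components of size at most $C/\delta^2$ [23].

**Lemma 1.** *Let $\mathcal B$ be $h$-supported, $\mathcal B'\subseteq\mathcal B$, and $Y$ finite. Let $G$ join two points of $Y$ when some member of $\mathcal B'$ contains both.*

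*(a) The VC-dimension of $\mathcal A_s$ is at most $Cs$.*

*(b) If every member of $\mathcal B'$ contains at most $D$ points of $Y$, then $G$ has at most $CD|Y|$ edges.*

*(c) If $G$ has maximum degree at most $D$, then deleting at most $\delta|Y|$ suitable points leaves components of size at most $C(D+1)^2/\delta^2$.*

*Proof:* (a) A support of a shattered set of size $v$ has an independent set of size at least $v/C$. Cutting out exactly that set takes one shape per point.

(b) Keep each point independently with probability $a=1/(2D)$. An edge of $G$ becomes a two-point trace with probability at least $a^2/2$. Two-point traces are edges of any support of the kept set, so their expected number is at most $Ca|Y|$.

(c) Take a separator of size at most $\delta|Y|/(D+1)$ in a support of $Y$. Delete it and all its neighbors in $G$. A trace of $\mathcal B'$ that retains a point misses the separator, so it lies in one of the separated components. ∎

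By (a) and the standard chaining bound [24], the empirical measure of $n$ points has expected uniform error $O(\sqrt{k/n})$ on $\mathcal A_k$. Thus both sample sizes in Definition 1 are $O(k/\epsilon^2)$.

## 4. CHANGE VALUE ESTIMATOR AND CONSISTENCY

It suffices to estimate $V=\sup_{A\in\mathcal A_k}(P_1(A)-P_2(A))$, then exchange the collections and take the larger result.

Fix an integer $q\ge1$. With an absolute constant $\ell$ chosen in Section 5, put
$$\eta=\frac1q,\qquad N=q^2k,\qquad p=\frac1{8q^2\lceil k/n\rceil},$$
$$r_0=q/p,\qquad r_{i+1}=\exp_{(\ell)}(r_i),\qquad s_i=\lceil N/r_i\rceil .$$

We regard the data as part of a larger, mostly unobserved *population* $Y$. It is the union of independent Poisson processes of intensities $NP_1$ and $NP_2$, labeled $+1$ and $-1$. Write $|A|$ for the number of points of $Y$ in $A$, and $\sigma(A)$ for the sum of their labels. Put $\Phi=\max_{A\in\mathcal A_k}\sigma(A)$. The bound after Lemma 1 gives
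$$\mathbb E|\Phi/N-V|=O(\eta).\tag{1}$$

An *$a$-sample* keeps each point of $Y$ independently with probability $a$. Take independent $p$-samples $W,W',S$, and an independent $(\eta/r_i)$-sample $Z_i$ for each $0\le i<q^2$. A point is *observed* if it belongs to one of these samples, which happens with probability at most $4p$.

The observed points of each label are i.i.d., and their number is Poisson with mean at most $4pN\le n/2$. We can therefore generate all these samples from $S_1,S_2$ by coin flips. The data run out with probability at most $2e^{-n/6}$, in which case we output 0.

For each *level* $i<q^2$ and each *core* $U\in\mathcal A_{s_{i+1}}$, we define a score and an estimate of it. Write $r=r_i$, and set
$$D_0=r^3,\quad D_1=r^8,\quad D_2=r^{18},\quad \rho=D_2^5,\quad \chi=r(D_2+1)^{3\rho}.$$

**Step 1 (Erosion).** The points of $Z_i\setminus U$ are the *guards*, and each starts with strength 1. At every moment, take a support on the guards of positive strength, and let each of them lose strength at a rate equal to its degree. Stop at time $\eta$. The guards whose strength is still positive *survive*; the others are *eroded*.

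A shape is *admissible* if it contains no surviving guard. Let $G$ be the graph on $Y\setminus U$ that joins two points when some admissible shape contains both.

**Step 2 (Filtering).** Let $W_0$ be a largest subset of $W\setminus U$ that induces maximum degree at most $D_0$ in $G$. Let $Y_1$ consist of the points of $Y\setminus U$ with at most $D_1$ neighbors in $W_0$. Let $Y_2$ consist of the points of $Y_1$ with at most $D_2$ neighbors in $W'\cap Y_1$.

For observed points, adjacency and membership in $Y_2$ can be determined from the data.

**Step 3 (Tiling).** Color the points independently and uniformly with $\chi$ colors. From $G[Y_2]$ delete all points of degree above $D_2$. In the remaining graph, delete every point that has another point of its color within distance $3\rho$. Call the result $G'$.

A *tile* is a connected set $Q$ in $G'$ with $|Q|\le\rho$ and $|\partial Q|\le\eta^2|Q|$, where $\partial Q$ is its set of outside neighbors. Initially all points of $G'$ are *free*. Process the tiles according to a fixed order of their color sets. If at least $\eta|Q|$ points of $Q$ are free, make them a *piece* and discard the free points of $\partial Q$. All these points cease to be free.

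No two pieces are adjacent, so an admissible shape meets at most one piece. For a piece $\pi$ and a price $\lambda\ge0$, let
$$g_\lambda(\pi)=\max\{\sigma(\pi\cap(B_1\cup\dots\cup B_l))-\lambda l:\ l\ge0,\ B_1,\dots,B_l\text{ admissible}\}.$$
Let $w$ be the number of points of $Y\setminus U$ in no piece, and let $\Lambda=\{0,q,2q,\dots,3q^2\}$. The *score* is
$$\Psi_i(U)=\sigma(U)-w+\min_{\lambda\in\Lambda}\Big[\lambda k+\sum_\pi g_\lambda(\pi)\Big].\tag{2}$$
Put $f_\lambda(x)=1+g_\lambda(\pi)/|\pi|$ if $x$ lies in a piece $\pi$, and $f_\lambda(x)=0$ otherwise. Then $0\le f_\lambda\le2$ and
$$\Psi_i(U)=\sigma(U)-|Y\setminus U|+\min_{\lambda\in\Lambda}\Big[\lambda k+\sum_{x\in Y_2}f_\lambda(x)\Big].\tag{3}$$

**Step 4 (Extrapolation).** Distinct tiles with the same color set are at distance greater than $\rho$. Step 3 therefore runs in at most $2^\chi$ parallel rounds, each of range $\rho$.

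Give the points independent random ranks. Then $f_\lambda(x)$ can be computed by a breadth-first search from $x$ of depth $2^{\chi+1}\rho$. At each visited point, the search lists the first $D_2+1$ neighbors by rank, or all neighbors if there are fewer. It continues only through points of degree at most $D_2$. It finds at most $j=(D_2+2)^{2^{\chi+2}\rho}$ points.

Call $b\subseteq Y_2$ a *view* of $x$ if $x\in b$ and the search from $x$ in $G[b]$ finds all of $b$. Let $f_\lambda(x,b)\in[0,2]$ be its output. Let $K(x,b)$ be the set of points of $Y_2\setminus b$ whose addition to $b$ would alter one of the lists. For $x\in Y'\subseteq Y_2$ and a view $b$,
$$\text{the search in }G[Y']\text{ finds exactly }b\iff b\subseteq Y'\text{ and }K(x,b)\cap Y'=\emptyset.\tag{4}$$

Let $L$ be the least integer with $2(2/p)^{j+1}e^{-pL/2}\le\eta$, and put
$$\alpha=\frac{1-p}{1-p/2},\qquad \varphi(\zeta)=(1-p/2)\frac{\alpha-\zeta}{1-\alpha\zeta}.$$
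For $l\ge0$, expand $((\varphi(\zeta)-1+p)/p)^l$ at $\zeta=0$, keep the terms of degree less than $L$, and evaluate at $\zeta=\alpha$. Call the result $c_l$. Define
$$\hat f_\lambda(x)=\sum_{\text{views }b\subseteq S}p^{-|b|}\,c_{|K(x,b)\cap S|}\,f_\lambda(x,b).\tag{5}$$
This vanishes unless $x\in S$, and it depends only on observed points.

**Definition 3 (Estimator).** *Let*
$$\hat\Psi_i(U)=\frac{\sigma(S\cap U)-|S\setminus U|}{p}+\min_{\lambda\in\Lambda}\Big[\lambda k+\sum_{x\in Y_2}\hat f_\lambda(x)\Big].$$
*The estimate of $V$ is $N^{-1}\max_{i,U}\hat\Psi_i(U)$, clipped to $[0,1]$. The estimate $\hat d$ is the larger of the two values obtained from the two orders of the collections.*

**Theorem 1.** *There is an absolute constant $\ell$ with the following property. Let $\mathcal B$ be $h$-supported, and suppose that*
$$\log_{(\ell q^2)}k\ \ge\ 8q^3\lceil k/n\rceil.\tag{6}$$
*Then $\mathbb E|\hat d-d_k|\le C/q$ for all $P_1,P_2$, where $C$ depends only on $h$.*

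*In particular, $n_{\rm val}(k,\epsilon)=o(k)$ for every fixed $\epsilon>0$. With $n=\lceil k/\log^*k\rceil$, an average cost of $O(1/\sqrt{\log^*k})$ is achievable.*

## 5. PERFORMANCE ANALYSIS FOR FINITE SAMPLE SIZE

We may assume that $q$ exceeds a constant depending on $h$, since the theorem is trivial otherwise. Note that $r\ge q/p\ge8q^3$. Condition (6) says that $r_{q^2}\le k$.

At a given level, call a quantity *tame* if it is at most $\exp_{(c)}(r)$ for an absolute constant $c$. For example, $\rho$, $\chi$, $j$ and $L$ are tame. We use finitely many formulas for tame quantities, and none involves $\ell$. Choose $\ell$ so that $r_{i+1}$, and hence $N$, exceeds the cube of each of them.

In Sections 5.1–5.3 the population $Y$ is fixed and satisfies $|Y|\le3N$. By Lemma 1(a) and Sauer's lemma, for $1\le s\le N$,
$$\mathcal A_s\text{ has at most }\exp\big(Cs\ln(2N/s)\big)\text{ traces on }Y.\tag{7}$$

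### 5.1. Upper Bound on All Scores

**Proposition 1.** *For every level $i$ and core $U$, $\Psi_i(U)\le\Phi+O(\eta N)$.*

*Proof:* Let $m$ be the minimum of the bracket in (2) over all real $\lambda\ge0$. The bracket is at most $3N$ at $\lambda=0$ and is always at least $\lambda k$. So the minimum is attained in $[0,3q^2]$, and rounding $\lambda$ up to $\Lambda$ costs at most $qk=\eta N$.

Consider the linear program that chooses, for each piece, a probability distribution over families of admissible shapes. It maximizes the expected sum of covered labels, using at most $k$ shapes in expectation. By duality its value is $m$. Only one constraint links the pieces, so some optimal vertex randomizes in at most one piece. Omitting that piece loses at most $\rho\le\eta N$.

We may assume that each shape chosen for a piece meets that piece, and hence no other. Add the core $U$. The points outside $U$ and outside all pieces contribute at least $-w$. This gives a union of at most $k+s_{i+1}$ shapes with label sum at least $\Psi_i(U)-2\eta N$.

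Assign each covered positive point to one shape containing it. Restore the budget $k$ by dropping the shapes with the fewest assigned points. This loses at most $3Ns_{i+1}/k=O(\eta N)$. ∎

### 5.2. Lower Bound on the Best Score

**Proposition 2.** *There are a level $i$ and a core $U$, depending only on $Y$, such that $\mathbb E(\Phi-\Psi_i(U))_+=O(\eta N)$.*

The proof needs two lemmas that transfer bounds from a sample to the population.

**Lemma 2.** *Let $T$ be an $a$-sample of a finite set, and fix a family of at most $e^u$ subsets. With probability at least $1-e^{-u}$, every member $E$ satisfies $|E|\le(2/a)(|E\cap T|+2u)$.*

*Proof:* We have $\mathbb Ee^{-|E\cap T|}\le e^{-a|E|/2}$. Apply Markov's inequality and a union bound. ∎

**Lemma 3.** *Let $T$ be a $p$-sample of the vertices of any graph on at most $3N$ vertices, and let $4/N\le\theta\le1$. With probability at least $1-e^{-3\sqrt\theta N}$, the following holds for all $T_0\subseteq T$, all $D\ge1$, and all sets $R$ whose members have at most $D$ neighbors each in $T_0$. Put*
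$$\beta=\big(2|T\setminus T_0|+14D\sqrt\theta N\big)/p .$$
*(a) Any set of at most $\theta N$ members of $R$ has at most $\beta$ neighbors altogether.*

*(b) At most $2\beta$ vertices have more than $4/\theta$ neighbors in $R$.*

*Proof:* There are at most $(3e/\theta)^{\theta N}\le e^{3\sqrt\theta N}$ vertex sets of size at most $\theta N$. Apply Lemma 2 to their neighborhoods. The neighborhood in (a) contains at most $|T\setminus T_0|+D\theta N$ points of $T$, which proves (a).

For (b), draw $\lfloor\theta N\rfloor\ge3\theta N/4$ independent uniform points of $R$. A vertex with more than $4/\theta$ neighbors in $R$ is adjacent to one of them with probability at least $1-1/e$. So some draw is adjacent to at least half of these vertices, and (a) applies. ∎

*Proof:* [Proposition 2] Let $A^*\in\mathcal A_k$ attain $\Phi$. Order its shapes greedily, so that each covers as many new points as possible. Let $U_s$ be the union of the first $s$ shapes. The $q^2$ sets $U_{s_i}\setminus U_{s_{i+1}}$ are disjoint, so one of them has at most $3\eta^2N$ points. Take that level $i$, and write
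$$U=U_{s_{i+1}},\qquad U^+=U_{s_i},\qquad Z=Z_i,\qquad\gamma=\eta/r .$$
By the greedy order, each shape of $A^*$ has at most $|Y|/s_i\le3r$ points outside $U^+$.

Let $A'$ be the union of the admissible shapes of $A^*$. Each of them meets at most one piece. Hence, for every $\lambda$, the bracket in (2) is at least $\sum_\pi\sigma(A'\cap\pi)$, and
$$\Psi_i(U)\ge\sigma(A'\cup U)-2w\ge\Phi-|A^*\setminus(A'\cup U)|-2w.\tag{8}$$

We show that both losses in (8) have mean $O(\eta N)$. Each exceptional event below has probability at most $\eta$, so it contributes $O(\eta N)$ to these means.

A support has $O(|Z|)$ edges, so the total strength lost in Step 1 is $O(\eta|Z|)$. Consequently
$$\mathbb E[\text{number of eroded guards}]=O(\eta\gamma N).\tag{9}$$

*(i) Little of $A^*$ is lost.* The points of $U^+\setminus U$ are few by the choice of $i$. For each point $x$ of $A^*\setminus U^+$, fix a shape $B(x)$ of $A^*$ containing it. Call $x$ *crowded* if $B(x)\setminus U^+$ contains a guard other than $x$. This has probability at most $3r\gamma=3\eta$ and is independent of whether $x\in Z$.

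Let $Z^\circ=Z\cap(U^+\setminus U)$, so that $\mathbb E|Z^\circ|\le3\eta^2\gamma N$. For $F\subseteq Z^\circ$, let $E(F)$ be the set of points $x$ of $A^*\setminus U^+$ for which $B(x)$ meets $F$. Let $F^*$ be the set of survivors in $Z^\circ$.

Suppose that $x\in E(F^*)$ is a surviving guard and is not crowded. At every moment of Step 1, the remaining guards in $B(x)$ are $x$ and a nonempty subset of $Z^\circ$. They are connected in the current support, so $x$ always has a neighbor in $Z^\circ$. Thus $x$ takes strength at least $\eta$ from $Z^\circ$. The total strength there is $|Z^\circ|$, so there are at most $|Z^\circ|/\eta$ such points $x$. Adding the crowded and the eroded guards gives
$$\mathbb E|E(F^*)\cap Z|=O(\eta\gamma N).$$

Condition on $Z^\circ$, which is independent of $Z\setminus U^+$. Apply Lemma 2 to the sets $E(F)$ with $u=|Z^\circ|+\eta\gamma N$. It gives $\mathbb E|E(F^*)|=O(\eta N)$.

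If $B(x)$ is not admissible, then $x$ is a guard, or is crowded, or lies in $E(F^*)$. This bounds the first loss in (8).

*(ii) Deleting few points makes the degrees of $G$ small.* While some admissible shape contains more than $r^2$ undeleted points of $Y\setminus U$, delete those points. At most $3N/r^2$ shapes are used. By (7), the deleted set belongs to a family that does not depend on $Z$ and has at most $e^u$ members, where $u=CN(\ln r)/r^2$.

Every guard in the deleted set is eroded. Also $u/\gamma=O(\eta N)$, because $r\ge8q^3$. By Lemma 2 and (9), the deleted set has mean size $O(\eta N)$.

By Lemma 1(b), the remaining graph has $O(r^2N)$ edges. So $O(N/r)$ of its points have degree above $D_0$. We obtain a set $H$, determined by $Z$, such that $\mathbb E|H|=O(\eta N)$ and $G-H$ has maximum degree at most $D_0$.

*(iii) The filters remove few points.* The maximality of $W_0$ gives
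$$\mathbb E|(W\setminus U)\setminus W_0|\le\mathbb E|W\cap H|=O(\eta pN).$$
Given $Z$, apply Lemma 3(b) twice in $G$, with $T=W\setminus U$ and $T_0=W_0$.

First take $R=W_0$, $D=D_0$ and $\theta=4/D_1$. Then $D\sqrt\theta/p=2/(rp)\le2\eta$. So on average $O(\eta N)$ points of $Y\setminus U$ lie outside $Y_1$.

Next take $R=Y_1$, $D=D_1$ and $\theta=4/D_2$. By the same calculation, on average $O(\eta N)$ points have more than $D_2$ neighbors in $Y_1$. All other points of $Y_1$ belong to $Y_2$ and have degree at most $D_2$ there.

*(iv) The tiling misses few points.* The color test deletes each point with probability at most $1/r$. Each piece $\pi$ causes at most $\eta|\pi|$ points to be discarded. It remains to count the points left free.

Apply Lemma 1(c) to $G'$ with $\delta=\eta^3/D_2$. The resulting components have size at most $\rho$, and the sizes of their boundaries add up to at most $3\eta^3N$. Hence the components that are not tiles contain at most $3\eta N$ points in total. In each tile $Q$, fewer than $\eta|Q|$ points are free at the end. So $O(\eta N)$ points remain free.

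Parts (iii) and (iv) give $\mathbb Ew=O(\eta N)$. ∎

### 5.3. Accuracy of Extrapolation

**Proposition 3.** *With probability at least $1-\eta$, we have $|\hat\Psi_i(U)-\Psi_i(U)|=O(\eta N)$ for all levels and cores simultaneously.*

We first bound the size and the bias of (5). Write $\mathbb E_S$ for the expectation over $S$ alone, and put $M=(4/p)^{j+L}$, which is tame.

**Lemma 4.** *For all $x\in Y_2$ and $\lambda\in\Lambda$, $|\hat f_\lambda(x)|\le M$ and $|\mathbb E_S\hat f_\lambda(x)-f_\lambda(x)|\le\eta$.*

*Proof:* Write $K_b=K(x,b)$. On the unit disk $|\varphi|\le1-p/2$. Also $\varphi(0)=1-p$, $\varphi(\alpha)=0$ and $\alpha\le1-p/2$. Hence $c_l=0$ for $l\ge L$, and Cauchy's estimate gives $|c_l|\le(2/p)^L$.

Apply (4) to a $\frac12$-sample of $S\cap Y_2$. The events for different views are disjoint, so
$$\sum_{b\subseteq S}2^{-|b|-|K_b\cap S|}\le1.$$
Thus (5) has at most $2^{j+L}$ nonzero terms, and the first claim follows.

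If $J$ is binomial with parameters $a$ and $p$, then $\mathbb Ez^J=(1-p+pz)^a$. Therefore $\mathbb Ec_J$ is the Taylor polynomial of $\varphi^a$ of degree $L-1$, evaluated at $\alpha$. Since $\varphi(\alpha)^a=1_{\{a=0\}}$, Cauchy's estimate gives
$$|\mathbb Ec_J-1_{\{a=0\}}|\le(1-p/2)^a\,(2/p)\,e^{-pL/2}.\tag{10}$$

By (4), $f_\lambda(x)=\sum_bf_\lambda(x,b)1_{\{K_b=\emptyset\}}$. The sets $b$ and $K_b$ are disjoint, so $\mathbb E_S\hat f_\lambda(x)=\sum_bf_\lambda(x,b)\,\mathbb E_Sc_{|K_b\cap S|}$. Finally, (4) applied to a $(p/2)$-sample of $Y_2$ gives $\sum_b(1-p/2)^{|K_b|}\le(2/p)^j$. By (10), the bias is at most $2(2/p)^{j+1}e^{-pL/2}\le\eta$. ∎

*Proof:* [Proposition 3] Fix $i$ and $U$, and condition on $Z_i$ and $W$. Put $\kappa=14D_2/p$, $\theta_0=\eta/M$ and $\theta_{l+1}=(\theta_l/(2\kappa))^2$. The number $D_3=4/\theta_{j+1}$ is tame.

Apply Lemma 3 in $G[Y_1]$ with $T=T_0=W'\cap Y_1$, $R=Y_2$ and $D=D_2$, for each of $\theta_1,\dots,\theta_{j+1}$. By part (b), at most $\theta_jN$ points have degree above $D_3$ in $G[Y_2]$. By part (a), a subset of $Y_2$ of size at most $\theta_{l+1}N$, together with its neighbors, has size at most $\theta_lN$. So at most $\theta_0N$ points of $G[Y_2]$ lie within distance $j$ of a point of degree above $D_3$.

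These exceptional points contribute at most $2M\theta_0N=2\eta N$ in absolute value to
$$\sum_{x\in Y_2}\big(\hat f_\lambda(x)-\mathbb E_S\hat f_\lambda(x)\big).$$
Each term depends only on the part of $S$ within distance $j$ of $x$. Changing whether one point belongs to $S$ therefore changes the sum of the other terms by at most $2M(D_3+1)^j$, which is tame.

Apply McDiarmid's inequality to this sum for each $\lambda\in\Lambda$, and Hoeffding's inequality to the first term of $\hat\Psi_i(U)$. Together with (3) and Lemma 4, they give a tame $\Theta\ge r$ such that
$$\Pr\{|\hat\Psi_i(U)-\Psi_i(U)|>C\eta N\}\le\Theta e^{-N/\Theta}.$$

Both $\Psi_i(U)$ and $\hat\Psi_i(U)$ depend on $U$ only through its trace on $Y$. By (7), there are at most $\exp(CN(\ln r_{i+1})/r_{i+1})$ such traces. Since $N\ge r_{i+1}\ge\Theta^3$, the union bound at level $i$ is at most $\Theta e^{-N/(2\Theta)}\le\eta^3$. There are $q^2$ levels. ∎

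*Proof:* [Theorem 1] By Chebyshev's inequality, $|Y|>3N$ has probability at most $2/N$. This event and the event that the data run out together have probability $O(\eta)$, and the estimate is clipped. Propositions 1–3 and (1) now give $\mathbb E|\hat d-d_k|=O(\eta)$.

For fixed $q$ and large $k$, condition (6) holds with $n=\lfloor k/\log_{(\ell q^2+1)}k\rfloor$. For large $k$ it also holds with $n=\lceil k/\log^*k\rceil$ and $q=\lfloor\sqrt{\log^*k/(2\ell)}\rfloor$. ∎

The estimate of $V$ uses only that $P_1$ and $P_2$ have mass at most 1. Take them to be the positive and negative parts of a distribution of labeled examples. The least classification error in $\mathcal A_k$ is then $P_1(X)-V$. So for supported classes this error can also be estimated to any fixed accuracy from $o(k)$ random examples.

### 5.4. Lower Bounds and Thresholds

**Proposition 4.** *Suppose that some set of $2k$ points has each of its singletons as a trace of $\mathcal B$, as is the case for disks. Then every location estimator has worst-case average linear cost at least $1-2n/k-1/\sqrt k$. Moreover, $n_{\rm val}(k,\epsilon)=\Omega(k/\log k)$ for all sufficiently small fixed $\epsilon$.*

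*Proof:* Split the points into $k$ pairs and choose one point of each pair at random. Let $P_1$ be uniform on the chosen points and $P_2$ on the others, so that $d_k=1$. At most $2n$ pairs are observed, and they contribute at most $2n/k$ to $|P_1(\hat A)-P_2(\hat A)|$. Given the data, the other pairs have independent fair orientations. Their contribution has mean absolute value at most $1/\sqrt k$.

For distributions on $k$ of the points, $d_k$ is the total variation distance. The second claim is then the lower bound of [3]. ∎

In particular, the class-independent bound $\sqrt{2\pi/n}$ in [1, Proposition 3] cannot hold as stated. Its proof applies a bound for a fixed set to a set chosen from the data.

Say that $\mathcal B$ has an *$m$-grid* if there are distinct points $x_{ab}$, $1\le a,b\le m$, such that every row and every column of this array is a trace of $\mathcal B$ on it.

**Proposition 5.** *If $\mathcal B$ has a $k$-grid and $n\le(k-1)/4$, then every value estimator has worst-case average cost at least $1/10$.*

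*Proof:* Use an $m$-grid with $m=2\lfloor k/2\rfloor$. Let $\xi,\tau\in\{\pm1\}^m$ be independent, each consisting of $m/2$ independent fair signs followed by their negatives. Let $P_2$ be uniform on the grid, and put $P_1(x_{ab})=(1-\xi_a\tau_b)/m^2$. The rows with $\xi_a=1$ and the columns with $\tau_b=1$ form a union of $m$ shapes with change $1/4$.

Compare the resulting mixture law of $S_1$ with $P_2^n$. Let $u,v$ be independent averages of $m/2$ fair signs. Their sub-Gaussian bounds show that the chi-square divergence is
$$\mathbb E(1+uv)^n-1\le\mathbb Ee^{n^2u^2/m}-1\le(1-4n^2/m^2)^{-1/2}-1<0.16 .$$
So the total variation distance is below $1/5$. The change value is 0 when $P_1=P_2$ and at least $1/4$ under the mixture. In one of the two cases the average cost is at least $\frac18\cdot\frac45$. ∎

Call a class *sublinear* if $n_{\rm val}(k,\epsilon)=o(k)$ for every fixed $\epsilon>0$.

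**Theorem 2.**

1. *Disks, half-planes, axis-aligned squares and pseudo-disks are sublinear. Axis-aligned stripes (horizontal and vertical) and axis-aligned rectangles are not.*
2. *Euclidean balls in $\mathbb R^D$ are sublinear if and only if $D\le2$. Half-spaces in $\mathbb R^D$ are sublinear if and only if $D\le3$.*
3. *Let $\mathcal G$ be a family of finite connected graphs. Shortest-path balls are sublinear, uniformly over $\mathcal G$ and over all positive edge lengths, if and only if some $K_h$ is a minor of no member of $\mathcal G$.*

*Proof:* The positive statements follow from Theorem 1 and the examples of Section 3. Lower dimensions are obtained by restriction to a subspace. For the negative statements we exhibit grids of every size and apply Proposition 5. This is immediate for stripes and rectangles.

For item 2, take distinct unit vectors $u_0,u_1,\dots,u_m$ in the plane, and put $x_{ab}=(u_a,u_b)\in\mathbb R^4$ for $a,b\ge1$. The half-spaces $\{(y,z):u_a\cdot y\ge1\}$ and $\{(y,z):u_b\cdot z\ge1\}$ cut out the rows and columns. The points lie on a 3-sphere that also contains $(u_0,u_0)$, and this point is in none of the half-spaces. Stereographic projection from it gives a grid for balls in $\mathbb R^3$. Both grids embed in higher dimensions.

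For item 3, if no complete minor is excluded, then some member has as a minor the graph $K_{m,m}$ with every edge subdivided once. Give negligible length to the edges inside branch sets, length 1 to the edges that represent the minor, and length 10 to all others. Choose $x_{ab}$ in the branch set of the vertex that subdivides edge $ab$. Balls of radius $3/2$ centered in the other $2m$ branch sets cut out the rows and columns. ∎

## 6. CONCLUSION

For unions of $k$ disks, the value of a change can be estimated consistently, under arbitrary distributions, from samples too small to locate it. The same $o(k)$ bound holds for every class with supports that exclude a fixed minor, and it fails for every class with arbitrarily large grids.

We have not determined the exact sample size. For disks and small fixed $\epsilon$, it lies between order $k/\log k$ and $k/\log_{(j)}k$ with $j=O(1/\epsilon^2)$. The guarantee requires very large $k$, and the estimator searches exhaustively over cores. Closing the gap and finding an efficient estimator remain open.
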